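\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Pathwise Proof of Logarithmic Regret\\ for Countable-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the countable-armed bandit with two arm types, for which Kalvit and Zeevi showed that UCB1, restarted by a sequential test, has $\mathcal{O}(\log n)$ expected regret. Their proof combines the classical regret bound for UCB1 with a separate concentration theorem for UCB1 on arms of equal means. We give a short proof of their full theorem that uses neither. One application of Hoeffding's inequality yields a random variable of mean at most one, which controls both UCB1 and the test on every sample path. The constants are explicit. A brief additional argument removes the survival probability of the test from the coefficient of $\log n$.
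\end{abstract}

\section{Introduction}

\textbf{Background and motivation.} In the countable-armed bandit (CAB) problem of Kalvit and Zeevi \cite{KZ20}, arms are drawn from an infinite population. An unknown fraction $\alpha$ of them is optimal, and the rest fall short by an unknown gap $\Delta$. The algorithm of \cite{KZ20} runs UCB1 \cite{ACF} on two arms and replaces both when a test finds their empirical means too close. The main result there, Theorem~3, bounds its expected regret after $n$ plays by
\begin{align}
\min\left(\Delta n,\ 8(\Delta\beta_\Delta)^{-1}\log n+\left(C_1+\alpha^{-1}C_2\right)\beta_\Delta^{-1}\Delta\right). \label{eqn:KZ}
\end{align}
Here $\beta_\Delta>0$ is a lower bound on the probability that two arms of different types are never discarded, $C_1$ is absolute, and $C_2$ depends only on the parameters of the test. The difficulty lies with pairs of inferior arms. The test advances only when the less-played arm is played, so one must rule out that UCB1 neglects this arm for a very long time.

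\textbf{Main contributions.} We prove \eqref{eqn:KZ} for the same algorithm under the same hypotheses, with $7$ in place of $8$ and with explicit $C_1,C_2$ (Theorem~\ref{thm:main}). The proof counts the pairs of sample sizes at which the difference of the two empirical means is far from its expectation. This count $Z$ is a function of the reward sequences alone, and $\mathbb{E}Z\leqslant1$. Apart from its first play and at most $Z$ others, every play of an inferior arm satisfies one deterministic inequality. Dropping one term of that inequality handles unequal means, and dropping the other handles equal means. The same $Z$ bounds the duration of the test on equal means. The only outside results used are Hoeffding's inequality and, to show $\beta_\Delta>0$, the strong law of large numbers. As a supplement, we show that the factor $\beta_\Delta^{-1}$ in front of $\log n$ can be deleted (Theorem~\ref{thm:sharp}).

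\textbf{Relation to the original proof.} The argument in \cite{KZ20} first establishes a concentration theorem for the share of plays that UCB1 gives to each of two arms with equal means (Theorem~4(i) there). It then bounds the tail of the lifetime of a pair, by splitting according to that share and estimating a double series (Lemma~2(ii)). This bound and the regret theorem of \cite{ACF} are inserted into a recursion for the regret. Positivity of $\beta_\Delta$ comes from optional stopping of an exponential martingale. None of these steps is needed here: we never estimate the distribution of a play count or of a lifetime. We do retain from \cite{KZ20} the decomposition into epochs, the observation that the test can be read off the reward sequences, the use of Hoeffding's inequality on a difference of sample means, and the device of forcing a favorable initial run to show $\beta_\Delta>0$.

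\textbf{Relation to other work.} Summing deviation probabilities over sample sizes goes back to \cite{ACF}. Comparing two play counts through the unused part of an exploration bonus is an idea from the analysis of lil'UCB by Jamieson, Malloy, Nowak and Bubeck \cite{JMNB}. Khamaru and Zhang \cite{KhZ} derive an inequality of the same shape as our \eqref{eqn:key} for a horizon-dependent UCB rule, in extending the limit theorems of \cite{KZ21}. The arguments of \cite{JMNB,KhZ} hold on a good event, whose failure probability is bounded in terms of a fixed confidence level in \cite{JMNB} and by $6/\log n$ in \cite{KhZ}. Such bounds do not give a finite expected cost for an inferior pair. What we add is an integrable count of exceptions that serves UCB1 and the test together. Later work on the CAB model \cite{KZ22,KZ23} analyzes modified algorithms, and \cite{dH} obtains logarithmic regret in a broader model when $\alpha$ is known. We know of no earlier proof of \eqref{eqn:KZ} besides the original.

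\textbf{Organization of the paper.} The model is recalled in \S~\ref{sec:formulation}, and the algorithm and main theorem in \S~\ref{sec:main}. The single lemma behind the proof is stated in \S~\ref{sec:pair}, along with the sharper bound. Appendices~\ref{app:prop}--\ref{app:lemma} contain the complete proof of the main theorem. Appendix~\ref{app:sharp} concerns only the sharper bound.

\section{Problem formulation}
\label{sec:formulation}

There are two arm types, with means $\mu_1>\mu_2$ in $(0,1)$ and gap $\Delta:=\mu_1-\mu_2$. The reward distribution of a type~$i$ arm belongs to a finite family $\mathcal{G}(\mu_i)$ of distributions on $[0,1]$ with mean $\mu_i$. As in \cite{KZ20}, we impose the following.

\begin{assumption}[Rewards reach both endpoints]
\label{assumption}
The support of every distribution in $\mathcal{G}(\mu_1)\cup\mathcal{G}(\mu_2)$ contains $0$ and $1$.
\end{assumption}

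In each round the decision maker plays either a previously played arm or a new one. A new arm has type~$1$ with probability $\alpha\in(0,1]$, independently of the past, and its type is not revealed. Given the distributions of the arms, all rewards are independent and those of any one arm are identically distributed. The pseudo-regret $R_n$ is $\Delta$ times the number of plays of type~$2$ arms in the first $n$ rounds.

\textbf{Other notation.} Each arm $i$ carries an infinite sequence $(X_{i,j})_{j\geqslant1}$, whose $j$th term is revealed at its $j$th play. We write $\overline{X}_{i,s}:=s^{-1}\sum_{j\leqslant s}X_{i,j}$, whether or not the arm is ever played $s$ times. Hoeffding's inequality \cite[Theorem~2]{H} is used in the following form: for finitely many independent $U_j\in[0,1]$, real $c_j$ not all zero, and $x\geqslant0$,
\begin{align}
\mathbb{P}\Big(\Big|\sum_j c_j(U_j-\mathbb{E}U_j)\Big|\geqslant x\Big)\leqslant 2\exp\Big(-2x^2\Big/\sum_jc_j^2\Big). \label{eqn:hoeffding}
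\end{align}

\section{Main results: Logarithmic regret for the CAB problem}
\label{sec:main}

Algorithm~\ref{alg} is the policy of \cite{KZ20}. Its thresholds $\Theta=(\theta_m)_{m\geqslant1}$ are
\begin{align}
\theta_m:=m\sqrt{\frac{4\log(m+m_0)+\gamma\log\log(m+m_0)}{m+m_0}}, \label{eqn:theta}
\end{align}
where $m_0\geqslant0$ and $\gamma>2$ are any parameters for which $\theta_1<1$ and $\theta_m/m$ is nonincreasing.

\begin{algorithm}[ht]
\caption{ALG$(\text{UCB1},\Theta,2)$ of \cite{KZ20}.}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{New epoch:} Draw two new arms, label them $1$ and $2$, and play each once.
\Loop
\State Let $N_1,N_2$ be the current play counts of these arms, and $m\gets\min(N_1,N_2)$.
\If{$|\overline{X}_{1,m}-\overline{X}_{2,m}|<\theta_m/m$}
\State Discard both arms and go to \textbf{New epoch}.
\Else
\State Play any arm $i\in\{1,2\}$ that maximizes $\overline{X}_{i,N_i}+\sqrt{2\log(N_1+N_2)/N_i}$.
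\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\textbf{Mechanics of the test.} For the two arms of an epoch, define
\begin{align*}
\sigma:=\inf\left\{m\geqslant1:\ |\overline{X}_{1,m}-\overline{X}_{2,m}|<\theta_m/m\right\}\in\{1,2,\dots,\infty\}.
\end{align*}
The index $m$ in step~3 starts at $1$ and grows by at most one between tests. Hence step~7 is executed only while $\min(N_1,N_2)<\sigma$. An epoch with $\sigma=\infty$ never ends.

\begin{proposition}[Survival of pairs of different types]
\label{prop}
Let $\beta_\Delta$ be the minimum of $\mathbb{P}(\sigma=\infty)$ over pairs of arms with distributions $(F_1,F_2)\in\mathcal{G}(\mu_1)\times\mathcal{G}(\mu_2)$. Under Assumption~\ref{assumption}, $\beta_\Delta>0$.
\end{proposition}

This is the constant $\beta_\Delta$ of \cite[Proposition~1]{KZ20}. A direct proof is given in Appendix~\ref{app:prop}.

\begin{theorem}[Regret of ALG$(\text{UCB1},\Theta,2)$]
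\label{thm:main}
Let Assumption~\ref{assumption} hold, and put $m_1:=\max(\lceil7m_0\rceil,64)$. For every $n\geqslant1$, Algorithm~\ref{alg} satisfies
\begin{align*}
\mathbb{E}R_n\leqslant\min\left(\Delta n,\ 7(\Delta\beta_\Delta)^{-1}\log n+\left(2+200\,m_1\alpha^{-1}\right)\beta_\Delta^{-1}\Delta\right).
\end{align*}
In particular, \eqref{eqn:KZ} holds with $C_1=2$ and $C_2=200\,m_1$.
\end{theorem}

\textbf{Proof sketch of Theorem~\ref{thm:main}.} By Lemma~\ref{lemma} below, the expected number of plays of a type~$2$ arm is at most $2+7\Delta^{-2}\log n$ if its partner has type~$1$, and at most $200\,m_1$ otherwise. Each epoch is the last with probability at least $2\alpha(1-\alpha)\beta_\Delta$. It remains to multiply the cost of an epoch by the expected number of epochs; see Appendix~\ref{app:main}. \hfill$\square$

\section{UCB1 on a pair with arbitrary gap}
\label{sec:pair}

Fix one epoch, whose arms have arbitrary distributions on $[0,1]$ with means $\nu_1,\nu_2$. Call a pair $(a,b)$ of positive integers \emph{atypical} if
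\begin{align}
\left|\overline{X}_{1,a}-\overline{X}_{2,b}-(\nu_1-\nu_2)\right|\geqslant w(a,b):=\sqrt{\frac32\left(\frac1a+\frac1b\right)\log(a+b)}, \label{eqn:atypical}
\end{align}
and let $Z$ be the number of atypical pairs. Neither $Z$ nor $\sigma$ changes when the labels are swapped.

\begin{lemma}[Pathwise control of an epoch]
\label{lemma}
We have $\mathbb{E}Z\leqslant1$. Suppose that $g:=\nu_2-\nu_1\geqslant0$, and let $N$ count the plays of arm~$1$ among the first $n$ plays of the epoch (among all of them, if it is shorter). Then on every sample path:
\begin{enumerate}[(i)]
\item $N\leqslant1+7g^{-2}\log n+Z$ if $g>0$;
\item $N\leqslant196\,\sigma+Z$;
\item $\sigma\leqslant m_1+Z$ if $g=0$.
\end{enumerate}
\end{lemma}

\textbf{Parsing Lemma~\ref{lemma}.} The constant $3/2$ in \eqref{eqn:atypical} is chosen to lie strictly between $1$ and $2$. Since it exceeds $1$, the count $Z$ is integrable. Since it is below $2$, typical noise consumes only part of the UCB1 bonuses, and it also stays below the threshold $\theta_m/m\sim2\sqrt{m^{-1}\log m}$ of the test. The proof is in Appendix~\ref{app:lemma}.

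Part (ii) holds for every gap, although Theorem~\ref{thm:main} uses it only for $g=0$. Applying it to all epochs with $\sigma<\infty$ shows that only one epoch contributes a logarithm.

\begin{theorem}[A leading term free of $\beta_\Delta$]
\label{thm:sharp}
Under Assumption~\ref{assumption}, there is a constant $C$ depending only on $(m_0,\gamma)$ such that, for every $n\geqslant1$, Algorithm~\ref{alg} satisfies
\begin{align*}
\mathbb{E}R_n\leqslant7\Delta^{-1}\log n+C\alpha^{-1}\beta_\Delta^{-1}\Delta.
\end{align*}
\end{theorem}

\textbf{Comparison with the two-armed problem.} It was suggested in \cite{KZ20} that the factor $\beta_\Delta^{-1}$ in \eqref{eqn:KZ} reflects an intrinsic cost of having countably many arms. For a variant of the algorithm, \cite{KZ22} remarks that a horizon-dependent burn-in removes it from the leading term. Theorem~\ref{thm:sharp} shows that the unmodified algorithm already has the two-armed leading order $\Delta^{-1}\log n$. The factor remains in the additive term, which can be very large for small $\Delta$. The proof is in Appendix~\ref{app:sharp}.

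\appendix

\section{Proof of Proposition~\ref{prop}}
\label{app:prop}

The families are finite, so it suffices to treat one pair $(F_1,F_2)$. Let $S_m:=\sum_{j\leqslant m}(X_{1,j}-X_{2,j})$ and fix $c\in(\theta_1,1)$. Assumption~\ref{assumption} gives $q:=\mathbb{P}(S_1\geqslant c)>0$. By the strong law, $S_m/m\to\Delta>0$ almost surely, while $\theta_m/m\to0$. Thus $\inf_m(S_m-\theta_m)>-\infty$ almost surely, and we can choose an integer $k\geqslant1$ such that
\begin{align*}
\mathbb{P}\big(S_m\geqslant\theta_m-k(c-\theta_1)\ \text{for all}\ m\geqslant1\big)\geqslant1/2.
\end{align*}
By independence, with probability at least $q^k/2$ the first $k$ increments are all at least $c$ and the shifted walk $(S_{k+m}-S_k)_{m\geqslant1}$ obeys the displayed bounds. On this event, since $\theta_m/m$ is nonincreasing,
\begin{align*}
S_m\geqslant m\theta_1\geqslant\theta_m\quad(1\leqslant m\leqslant k),\qquad
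S_{k+m}\geqslant k\theta_1+\theta_m\geqslant\theta_{k+m}\quad(m\geqslant1).
\end{align*}
Hence $\mathbb{P}(\sigma=\infty)\geqslant q^k/2>0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Clearly $R_n\leqslant\Delta n$, and $R_n=0$ if $\alpha=1$. Assume $\alpha<1$ and let the algorithm run forever. Given the history at its start, an epoch never ends with probability at least $p:=2\alpha(1-\alpha)\beta_\Delta$. So the $k$th epoch begins with probability at most $(1-p)^{k-1}$, and these probabilities sum to at most $1/p$.

Condition on the history at the start of an epoch and on the distributions of its two arms. Consider a type~$2$ arm during the first $n$ plays of that epoch. If its partner has type~$1$, Lemma~\ref{lemma}(i) bounds its expected number of plays by $2+7\Delta^{-2}\log n$. If its partner has type~$2$, parts (ii) and (iii) give the bound $196(m_1+1)+1\leqslant200\,m_1$. Averaging over the types, the expected regret of the first $n$ plays of the epoch, given the history at its start, is at most
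\begin{align*}
r:=2\alpha(1-\alpha)\left(2\Delta+7\Delta^{-1}\log n\right)+2(1-\alpha)^2\cdot200\,m_1\Delta.
\end{align*}
Each of the first $n$ plays of the algorithm is among the first $n$ plays of its own epoch. Therefore
\begin{align*}
\mathbb{E}R_n\leqslant\frac rp=\frac{7\log n}{\Delta\beta_\Delta}+\left(2+200\,m_1\frac{1-\alpha}{\alpha}\right)\frac{\Delta}{\beta_\Delta}. \tag*{$\square$}
\end{align*}

\section{Proof of Lemma~\ref{lemma}}
\label{app:lemma}

By \eqref{eqn:hoeffding} with $\sum_jc_j^2=1/a+1/b$, the pair $(a,b)$ is atypical with probability at most $2(a+b)^{-3}$. There are $t-1$ pairs with $a+b=t$, so
\begin{align*}
\mathbb{E}Z\leqslant\sum_{t\geqslant2}\frac{2(t-1)}{t^3}\leqslant\sum_{t\geqslant2}\frac{2}{t(t+1)}=1.
\end{align*}

\textbf{Parts (i) and (ii).} To each of the $N$ plays of arm~$1$, attach the counts $(a,b)=(N_1,N_2)$ just before it. Different plays have different values of $a$. The first has $a=0$, all later ones have $a,b\geqslant1$, and at most $Z$ occur at atypical pairs. Take any remaining play and put $L:=\log(a+b)\in(0,\log n]$. The UCB1 rule and the failure of \eqref{eqn:atypical} give
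\begin{align*}
g+\sqrt{\frac{2L}{b}}-\sqrt{\frac{2L}{a}}\ \leqslant\ \overline{X}_{1,a}-\overline{X}_{2,b}+g\ <\ w(a,b)\ \leqslant\ \sqrt{\frac{3L}{2a}}+\sqrt{\frac{3L}{2b}}.
\end{align*}
The numbers $\sqrt2\pm\sqrt{3/2}$ have product $1/2$, and the larger has square $7/2+2\sqrt3<7$. Rearranging therefore yields
\begin{align}
g+\sqrt{\frac{L}{28\,b}}<\sqrt{\frac{7L}{a}}. \label{eqn:key}
\end{align}
If $g>0$, dropping the second term on the left gives $a<7g^{-2}\log n$. Dropping $g$ instead gives $a<196\,b$, and hence $a<196\min(a,b)<196\,\sigma$, because the play is made in step~7. Counting the possible values of $a$, including $a=0$, and adding the at most $Z$ atypical plays proves (i) and (ii).

\textbf{Part (iii).} For $m\geqslant m_1$ we have $m/(m+m_0)\geqslant7/8$ and $m\geqslant2^6$. So \eqref{eqn:theta} gives
\begin{align*}
\left(\frac{\theta_m}{m}\right)^2\geqslant\frac{7\log m}{2m}\geqslant\frac{3\log(2m)}{m}=w(m,m)^2.
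\end{align*}
When $g=0$, every pair $(m,m)$ with $m_1\leqslant m<\sigma$ is therefore atypical. Thus $\sigma-m_1\leqslant Z$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

We first bound $\mathbb{E}[\sigma\mathbf{1}\{\sigma<\infty\}]$ uniformly over the distributions of the two arms. Put $D_m:=\overline{X}_{1,m}-\overline{X}_{2,m}$ and $\varepsilon_m:=\theta_m/m$. Let $m\geqslant25$ and $k:=\lfloor m/25\rfloor$. If $\sigma=m$, then $|D_k|\geqslant\varepsilon_k$ and $|D_m|<\varepsilon_m$, so $|D_k-D_m|\geqslant\varepsilon_k-\varepsilon_m\geqslant0$. Whatever the gap, $D_k-D_m$ has mean zero. It is a linear combination of $2m$ independent rewards whose squared coefficients sum to $2(1/k-1/m)\leqslant2/k$. By \eqref{eqn:hoeffding},
\begin{align*}
\mathbb{P}(\sigma=m)\leqslant2\exp\left(-k(\varepsilon_k-\varepsilon_m)^2\right).
\end{align*}
As $m\to\infty$, we have $\varepsilon_m^2\sim4m^{-1}\log m$ and $\varepsilon_k\sim5\varepsilon_m$, so $k(\varepsilon_k-\varepsilon_m)^2\sim\frac{64}{25}\log m$. Since $64/25>5/2$, there is an $m_2$, depending only on $(m_0,\gamma)$, such that $\mathbb{P}(\sigma=m)\leqslant2m^{-5/2}$ for all $m>m_2$. Hence
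\begin{align*}
\mathbb{E}[\sigma\mathbf{1}\{\sigma<\infty\}]\leqslant C_0:=m_2+2\sum_{m\geqslant1}m^{-3/2}.
\end{align*}

Now assume $\alpha<1$, as we may, and let the algorithm run forever. At most one epoch has $\sigma=\infty$. Almost surely its arms have different types, by Lemma~\ref{lemma}(iii) and $\mathbb{E}Z\leqslant1$. Apply Lemma~\ref{lemma}(i) to its type~$2$ arm, and Lemma~\ref{lemma}(ii) to the type~$2$ arms of all other epochs. Writing $J$ for the number of type~$2$ arms in an epoch, we obtain almost surely
\begin{align*}
R_n\leqslant7\Delta^{-1}\log n+\Delta\sum_{\text{epochs}}J\big(1+Z+196\,\sigma\mathbf{1}\{\sigma<\infty\}\big).
\end{align*}
The bounds on $\mathbb{E}Z$ and $\mathbb{E}[\sigma\mathbf{1}\{\sigma<\infty\}]$ hold conditionally on the distributions of the arms. So, given the history at the start of its epoch, each summand has expectation at most $2(1-\alpha)(2+196\,C_0)$. By Appendix~\ref{app:main}, the expected number of epochs is at most $(2\alpha(1-\alpha)\beta_\Delta)^{-1}$. The theorem follows with $C:=2+196\,C_0$. \hfill$\square$

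\end{document}
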